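\documentclass[aps,pra,reprint,amsmath,amssymb]{revtex4-1}
\usepackage{bm}

\newtheorem{theorem}{Theorem}
\newcommand{\trans}{^{\text{T}}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}

\begin{document}

\title{On the limits of R\'enyi subadditivity beyond bosonic and fermionic Gaussian states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Camilo, Landi and Eli\"ens proved that the R\'enyi entropies are subadditive on Gaussian states, at every index $\alpha$ for bosons and up to $\alpha=2$ for fermions. We show that this result cannot be extended to any larger class of states that is closed under heralded Gaussian operations. For each $0<\alpha\le\infty$ with $\alpha\ne1$, such an operation converts one copy of any non-Gaussian state of finitely many modes (parity-even, for fermions) into a two-mode state with negative R\'enyi mutual information. The same holds for every finite linear combination of R\'enyi entropies of positive index, except multiples of the von Neumann entropy. For fermions a Gaussian channel suffices if more output modes are allowed, and at a fixed number of modes the violation is at least linear in the distance to the Gaussian states. For bosons heralding cannot be dispensed with at $\alpha=2$. Indeed, we prove that the R\'enyi-2 entropy is strongly subadditive on Gaussian states with infinitely divisible displacement noise, a class closed under Gaussian channels. We also show that when a unit-filled Mott insulator is released into an infinite free bosonic chain, the R\'enyi-2 mutual information of any two disjoint finite regions is negative at all sufficiently late times.
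\end{abstract}

\maketitle

\section{\label{sec:int}Introduction}

R\'enyi entropies are often the easiest entropies of a many-body state to compute or to measure. They are defined by
\begin{equation}\label{renyi}
S_\alpha(\rho)=\frac{1}{1-\alpha}\ln\tr\rho^\alpha,
\end{equation}
with the von Neumann entropy $S_1$ and the min-entropy $S_\infty$ as limits. It is common to build from them the R\'enyi mutual information (RMI)
\begin{equation}\label{RMI}
\I_\alpha(A\!:\!B)=S_\alpha(\rho_A)+S_\alpha(\rho_B)-S_\alpha(\rho_{AB}),
\end{equation}
which for $\alpha=2$ has been measured in a Bose-Hubbard chain \cite{Islam}. To serve as a measure of correlations, the RMI should be non-negative and should not grow when a subsystem is discarded. The first requirement is subadditivity (SA). The second is strong subadditivity (SSA),
\begin{equation}\label{SSA}
S_\alpha(\rho_{AB})+S_\alpha(\rho_{BC})\ge S_\alpha(\rho_{ABC})+S_\alpha(\rho_B).
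\end{equation}
On the set of all states, both fail for every positive $\alpha\ne1$ \cite{Aczel,LMW}.

Gaussian states behave better. Adesso, Girolami and Serafini proved SSA for bosonic Gaussian states at $\alpha=2$ \cite{AGS}. Camilo, Landi and Eli\"ens then proved SA at every index for bosons, and exactly for $\alpha\le2$ for fermions \cite{CLE}; a negative fermionic RMI above $\alpha=2$ had been seen in Ref.~\cite{Kormos}. More recently, Oikonomou, Bagci and Cavalcante determined which positive combinations of R\'enyi entropies are subadditive on fermionic Gaussian states, $S_1+S_\infty$ being one example \cite{OBC}. They also showed that subadditivity on a family of catalysts yields a second law for catalytic transitions. A current account of Gaussian entropies can be found in Ref.~\cite{Rubboli}.

The authors of Ref.~\cite{CLE} proposed to carry their analysis over to other classes of states, and pointed out that the states of Ref.~\cite{Islam} are not covered by it. This raises the question of how much the Gaussian class can be enlarged. Individual states are easy to add, since every product state and every pure bipartite state obeys SA. A useful class, however, should be stable under the operations that preserve the Gaussian one. One might hope that states with weak or very noisy non-Gaussianity form such a class.

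In this paper we show that no enlargement is possible once Gaussian measurements are counted among these operations. After fixing notation in Sec.~\ref{sec:setting}, we construct in Sec.~\ref{sec:SA} a violation of SA from one copy of an arbitrary non-Gaussian state, for any positive $\alpha\ne1$. The state has finitely many modes and, for fermions, commutes with parity; nothing is assumed about its purity or its moments. For fermions the measurement can be omitted, and we bound the violation from below. The same section exhibits a negative RMI at late times in a non-interacting Bose-Hubbard quench. In Sec.~\ref{sec:SSA} we show that for bosons the measurement cannot be omitted at $\alpha=2$, by extending the theorem of Ref.~\cite{AGS} to a non-Gaussian class closed under all Gaussian channels. Section~\ref{sec:final} lists what remains open.

Several ideas are borrowed. The suppression of higher cumulants by a beam splitter underlies the quantum central limit theorems \cite{Cushen,Hudson}, and classical R\'enyi entropies are known to respond linearly to the fourth cumulant in that limit \cite{Bobkov}. The closest characterizations of Gaussian states that we know of use independence after a beam splitter \cite{Cuesta,Lyu} or, for pure fermionic states, computational power \cite{Hebenstreit}. The proof in Sec.~\ref{sec:SSA} uses Ginibre's method of duplicate variables \cite{Ginibre}.

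\section{\label{sec:setting}Gaussian states and operations}

A \emph{Gaussian channel} consists of adding modes in a Gaussian state, applying a Gaussian unitary and discarding modes. A \emph{heralded Gaussian operation} may also measure modes and condition on a prescribed outcome. The measured observable is a quadrature for bosons and an occupation number for fermions. All these steps map Gaussian states to Gaussian states \cite{Weedbrook,Bravyi}.

It costs little to treat finite real combinations
\begin{equation}\label{F}
F=\sum_i w_iS_{\alpha_i},\qquad \I_F=\sum_iw_i\I_{\alpha_i},
\end{equation}
with distinct indices $\alpha_i\in(0,\infty]$. We call $F$ \emph{nontrivial} if $w_i\neq0$ for some $\alpha_i\ne1$. The violations will be governed by the functions
\begin{equation}\label{c}
c^\pm_{\alpha,k}(x)=\frac{\alpha}{\alpha-1}\left(\frac{x-x^\alpha}{1\mp x^\alpha}\right)^{k},\qquad 0<x<1,
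\end{equation}
where $k\ge2$ is an integer and the upper sign refers to bosons. Their limits are $c^\pm_{1,k}=0$ and $c^\pm_{\infty,k}=x^k$, and we write $c^\pm_{F,k}=\sum_iw_ic^\pm_{\alpha_i,k}$. For a single index $\alpha\ne1$, the function \eqref{c} never vanishes. Appendix~\ref{app:ind} shows that $c^\pm_{F,k}$ has only isolated zeros whenever $F$ is nontrivial.

\subsection{Bosonic systems}

For $N$ modes with quadratures $\bm X=(q_1,p_1,\dots,q_N,p_N)$ and $[q_j,p_j]=\ii$, a state is determined by $\chi(\xi)=\tr\rho\,e^{\ii\xi\cdot\bm X}$. It is Gaussian if
\begin{equation}\label{chiG}
\chi(\xi)=\exp\left(\ii d\cdot\xi-\tfrac14\xi\trans\Gamma\xi\right).
\end{equation}
The covariance matrix (CM) $\Gamma$ is positive definite and equals the identity in the vacuum. Discarding a mode amounts to setting its components of $\xi$ to zero. For any state,
\begin{equation}\label{purity}
\tr\rho^2=(2\pi)^{-N}\int|\chi(\xi)|^2\,d\xi .
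\end{equation}
Our reference state is the one-mode thermal state $\tau=(1-x)x^{a^\dagger a}$, with mean occupation $n=x/(1-x)$. It is the average of the coherent states $|z\rangle\langle z|$ over $z=\sqrt{n/2}\,(g+\ii g')$, where $g$ and $g'$ are independent standard normal variables.

\subsection{Fermionic systems}

All fermionic states are taken to be even, that is, to commute with the total parity. We normalize the Majorana operators by $\{\gamma_a,\gamma_b\}=2\delta_{ab}$. The operator $Z_j=\ii\gamma_{2j-1}\gamma_{2j}$ has eigenvalues $\pm1$ and records the occupation of mode $j$. The CM $\Gamma_{ab}=\frac{\ii}{2}\langle[\gamma_a,\gamma_b]\rangle$ is real and antisymmetric, with $\|\Gamma\|\le1$. Gaussian unitaries implement the rotations of the $\gamma_a$.

For a set $J\subseteq\{1,\dots,2N\}$ of even size, let $\gamma_J$ be $\ii^{|J|/2}$ times the ordered product of the $\gamma_a$ with $a\in J$. These operators are Hermitian, unitary and mutually orthogonal. Every real antisymmetric $\Gamma$ with $\|\Gamma\|\le1$ is the CM of a unique Gaussian state $\rho_\Gamma$, defined by Wick's rule $\tr\rho_\Gamma\gamma_J=\operatorname{Pf}\Gamma_J$ \cite{Bravyi}. A general state with CM $\Gamma$ can thus be written as
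\begin{equation}\label{defects}
\rho=\rho_\Gamma+2^{-N}\sum_{|J|\ge4}\kappa_J\,\gamma_J,\qquad|\kappa_J|\le2 .
\end{equation}
It is non-Gaussian exactly when some $\kappa_J$ is nonzero.

\section{\label{sec:SA}Subadditivity}

The strategy is the same for both statistics. We imprint the non-Gaussianity weakly on a product of thermal modes, and use a Gaussian ancilla to cancel its effect on the CM. What remains is a higher-order correlation, to which the RMI responds linearly when $\alpha\ne1$. The task is then to control the sign of this correlation.

\subsection{Bosons}

\begin{theorem}\label{thm:bosons}
Let $F$ be nontrivial and let $\rho$ be a non-Gaussian state of finitely many bosonic modes. There is a heralded Gaussian operation, containing a single quadrature measurement, that turns $\rho$ into a two-mode state with $\I_F(A\!:\!B)<0$. All entropies in this expression are finite.
\end{theorem}

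Together with Ref.~\cite{CLE}, this is a characterization. For any fixed $0<\alpha<\infty$ with $\alpha\ne1$, a state is Gaussian if and only if all its images under heralded Gaussian operations satisfy SA.

To prove the theorem, we first produce a fourth cumulant of either sign. Some quadrature $\xi\cdot\bm X$ has a non-Gaussian distribution in $\rho$. Otherwise all second moments would be finite, the mean and variance of $\xi\cdot\bm X$ would be a linear and a quadratic form in $\xi$, and $\chi$ would have the form \eqref{chiG}. After a Gaussian unitary we may take this quadrature to be $q_1$. Let $\mu$ be its distribution.

Add a meter mode $M$ in a pure Gaussian state in which $q_M$ is standard normal, apply $e^{-\ii q_1p_M}$, and measure $q_M$. The outcome $y$ corresponds to a Kraus operator proportional to $e^{-(y-q_1)^2/4}$. It leaves $q_1$ with the distribution
\begin{align}
\mu_y(du)&=e^{yu-u^2/2-K(y)}\mu(du),\label{tilt}\\
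K(y)&=\ln\int e^{yu-u^2/2}\mu(du).
\end{align}
The function $K$ is smooth, and its $j$th derivative at $y$ is the $j$th cumulant of $\mu_y$. Moreover $K''>0$ and $K(y)\le y^2/2$.

We claim that $K''''$ takes both signs. If $K''''\le0$ everywhere, then $K''$ is concave and positive on the real line, and hence constant. If $K''''\ge0$ everywhere, then $K''$ is convex. Unless it is constant, it grows at least linearly in one direction. Then $K$ grows at least cubically, which contradicts $K(y)\le y^2/2$. In both cases $K$ is therefore quadratic, so $\mu_0$ is Gaussian. By Eq.~\eqref{tilt}, the density of $\mu$ is then the exponential of a polynomial of degree at most two. This makes $\mu$ Gaussian, a contradiction.

Let $U=[q_1-K'(y)]/\sqrt{K''(y)}$. In the heralded state, $U$ has mean zero and unit variance, and Eq.~\eqref{tilt} gives $\E\,e^{rU^2}<\infty$ for some $r>0$. Its fourth cumulant
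\begin{equation}\label{kappa}
\kappa=\E\,U^4-3=K''''(y)/K''(y)^2
\end{equation}
is positive on one nonempty open set of outcomes and negative on another.

We next transfer $U$ to a thermal mode. For $0\le\epsilon<1$ define
\begin{equation}\label{omega}
\begin{split}
\omega_\epsilon&=\E\,|z\rangle\langle z|,\\
z&=\sqrt{n/2}\,\big(\epsilon U+\sqrt{1-\epsilon^2}\,g+\ii g'\big),
\end{split}
\end{equation}
with $U,g,g'$ independent. This state has the same first and second moments as $\tau$, and a Gaussian channel prepares it. Namely, start an ancilla in the Gaussian state given by Eq.~\eqref{omega} with the term $\epsilon U$ omitted. Then apply $\exp(-\ii\epsilon\sqrt n\,Up)$, where $p$ is the momentum of the ancilla, and discard the input modes.

Finally, mix $\omega_\epsilon$ with a copy of $\tau$ on a balanced beam splitter, and call the outputs $A$ and $B$. The beam splitter sends coherent amplitudes $z,z_0$ to $(z\pm z_0)/\sqrt2$, so both marginals equal $\omega_{\epsilon/\sqrt2}$. It also preserves the total entropy. Hence
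\begin{equation}\label{BS}
\I_\alpha(A\!:\!B)=2S_\alpha(\omega_{\epsilon/\sqrt2})-S_\alpha(\omega_\epsilon)-S_\alpha(\tau).
\end{equation}
In Appendix~\ref{app:exp} we prove that, for each $\alpha\in(0,\infty]$ and each fixed $x$ sufficiently close to $1$,
\begin{equation}\label{expansion}
S_\alpha(\omega_\epsilon)=S_\alpha(\tau)-\frac{\kappa}{8}\,c^+_{\alpha,2}(x)\,\epsilon^4+O(\epsilon^5).
\end{equation}
It follows that
\begin{equation}\label{boson_result}
\I_F(A\!:\!B)=\frac{\kappa}{16}\,c^+_{F,2}(x)\,\epsilon^4+O(\epsilon^5).
\end{equation}
Choose $x$ close to $1$ with $c^+_{F,2}(x)\ne0$. Then choose $y$ so that $\kappa$ has the opposite sign, and take $\epsilon$ small. This proves Theorem~\ref{thm:bosons}.

The suitable outcomes $y$ occur with positive probability. The violating state is a mixture of coherent states, so it contains no entanglement.

\subsection{Fermions}

For fermions the sign can be reversed by inverting the population of one mode, and no measurement is needed.

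\begin{theorem}\label{thm:fermions}
Let $F$ be nontrivial and let $\rho$ be a non-Gaussian even state of $N$ fermionic modes, with CM $\Gamma$.

(a) There is a Gaussian channel with at most $N$ output modes whose output on $\rho$ satisfies
\begin{equation}\label{linear}
\I_F(A\!:\!B)\le-c\,\|\rho-\rho_\Gamma\|_1,
\end{equation}
where $c>0$ depends only on $F$ and $N$.

(b) There is a heralded Gaussian operation that turns $\rho$ into a two-mode state with $\I_F(A\!:\!B)<0$.
\end{theorem}

We begin with a channel that isolates one term of Eq.~\eqref{defects}. Fix $x$ such that $c^-_{F,k}(x)\ne0$ for $2\le k\le N$, and put $m=(1-x)/(1+x)$. Let $J$ be a set of size $2k\ge4$. Move its Majorana operators to the first $k$ modes by an even permutation, and discard the other modes. The result is
\begin{equation}\label{restricted}
\rho_{\tilde\Gamma}+\kappa\,2^{-k}Z_1\cdots Z_k+E,
\end{equation}
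where $\tilde\Gamma$ is the reduced CM, $|\kappa|=|\kappa_J|$, and $E$ is Hermitian with
\begin{equation}\label{E}
\|E\|_1\le\sum_{J'\subsetneq J}|\kappa_{J'}|.
\end{equation}

For $s=\pm1$ consider the Gaussian product state
\begin{equation}
\tau_s=2^{-k}(1+smZ_1)\prod_{j=2}^k(1+mZ_j),
\end{equation}
whose CM $\Gamma_s$ has norm $m$. If $0<\eta\le(1-m)/2$, the matrix
\begin{equation}
\Gamma'=(\Gamma_s-\eta\tilde\Gamma)/(1-\eta)
\end{equation}
has norm at most one. Add $k$ ancillary modes in the state $\rho_{\Gamma'}$, apply the beam splitter whose outputs are $\sqrt\eta\,\gamma_a+\sqrt{1-\eta}\,\gamma'_a$, and keep only these outputs.

This channel maps $\rho_{\tilde\Gamma}$ to the Gaussian state with CM $\eta\tilde\Gamma+(1-\eta)\Gamma'$, which is $\tau_s$. It maps $Z_1\cdots Z_k$ to $\eta^kZ_1\cdots Z_k$. To see this, expand a monomial in the output operators. A term has nonzero trace against $Z_1\cdots Z_k$ only if it contains all $2k$ input operators. This happens only for the full monomial, and with coefficient $\eta^k$. The first two terms of Eq.~\eqref{restricted} are therefore mapped to
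\begin{equation}\label{omegaF}
\omega=\tau_s+\epsilon\,2^{-k}Z_1\cdots Z_k,\qquad\epsilon=\kappa\eta^k.
\end{equation}

Let $A$ be the first mode and $B$ the rest. The marginals of $\omega$ do not depend on $\epsilon$, and $\omega$ is diagonal in the occupation basis. For finite $\alpha\ne1$,
\begin{equation}
\frac{dS_\alpha(\omega)}{d\epsilon}\bigg|_{0}=\frac{s\,\alpha}{1-\alpha}\left[\frac{(1+x)(1-x^{\alpha-1})}{2(1+x^\alpha)}\right]^k .
\end{equation}
At $\alpha=1$ the derivative is zero, because $\ln\tau_s$ is a sum of one-mode operators. At $\alpha=\infty$ it is $-s[(1+x)/2]^k$, because the largest eigenvalue $(1+x)^{-k}$ of $\tau_s$ is simple. In all cases, the state $\omega$ has
\begin{equation}\label{fermion_result}
\I_F=s\,b_k\,\epsilon+O(\epsilon^2),\qquad b_k=\left(\frac{1+x}{2x}\right)^{k}c^-_{F,k}(x)\ne0 .
\end{equation}

To prove (a), recall that $|\epsilon|\le2\eta^k$. We can thus fix $\eta$, depending only on $F$ and $N$, so small that $\omega\ge\tau_s/2$ and the remainder in Eq.~\eqref{fermion_result} is at most $|b_k\epsilon|/2$. Choosing $s$ with $sb_k\epsilon\le0$, we obtain for $\omega$ the bound
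\begin{equation}\label{c0}
\I_F\le-2c_0|\kappa_J|,\qquad c_0=\tfrac14\min_{2\le k\le N}|b_k|\eta^k .
\end{equation}

Now let $L\ge1$ and choose $J$ to maximize $|\kappa_J|L^{-|J|/2}$. Equation~\eqref{E} gives $\|E\|_1\le4^N|\kappa_J|/L$. Channels do not increase the trace norm, so the actual output lies within this distance of $\omega$. The function $\I_F$ is Lipschitz on states whose eigenvalues are bounded away from zero. For a large enough $L$, depending only on $F$ and $N$, the actual output therefore has $\I_F\le-c_0|\kappa_J|$. The choice of $J$ and Eq.~\eqref{defects} also give
\begin{equation}
\|\rho-\rho_\Gamma\|_1\le(4L)^N|\kappa_J|.
\end{equation}
This proves Eq.~\eqref{linear} with $c=c_0(4L)^{-N}$.

To prove (b), choose instead a smallest $J$ with $\kappa_J\neq0$. Then $E=0$ and the output is exactly $\omega$. Measure $Z_3,\dots,Z_k$ and condition on all outcomes being $+1$. The two remaining modes are in the state \eqref{omegaF} with $k=2$ and with $\epsilon$ multiplied by $[(1+x)/2]^{k-2}$. By Eq.~\eqref{fermion_result}, a small $\eta$ and the appropriate $s$ make $\I_F$ negative. This completes the proof.

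For $F=S_\alpha$ with $1<\alpha\le2$, the linear dependence in Eq.~\eqref{linear} is optimal. Indeed, $S_\alpha$ is then Lipschitz on all states of at most $N$ modes, and every Gaussian image of $\rho_\Gamma$ has $\I_\alpha\ge0$ \cite{CLE}. The largest violation over Gaussian channels with at most $N$ output modes is thus proportional to $\|\rho-\rho_\Gamma\|_1$, up to factors depending on $\alpha$ and $N$.

\subsection{A quench from a Mott insulator}

The mechanism behind Eq.~\eqref{boson_result} also operates without any engineering. Take an infinite chain with one boson on each site, and let it evolve under
\begin{equation}\label{H}
H=-\sum_{j\in\mathbb Z}\big(a_j^\dagger a_{j+1}+a_{j+1}^\dagger a_j\big).
\end{equation}
Every finite region relaxes to a Gaussian state \cite{Cramer}, so one could expect SA to be restored at late times. The opposite happens.

\begin{theorem}\label{thm:quench}
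In this quench, any two fixed, disjoint, nonempty finite sets of sites $A$ and $B$ satisfy
\begin{equation}\label{quench}
\I_2(A\!:\!B)=-\frac{2|A||B|}{9\pi^2}\,\frac{\ln t}{t}+O\!\left(\frac1t\right)
\end{equation}
as $t\to\infty$.
\end{theorem}

The evolution is $a_j(t)=\sum_lV_{jl}a_l$, where $V$ is unitary and $|V_{jl}|=|J_{j-l}(2t)|$ is given by a Bessel function. For a finite region $R$ put
\begin{equation}
P^R_l=\sum_{j\in R}|V_{jl}|^2,\qquad\delta=\max_lP_l^R .
\end{equation}
Then $\sum_lP^R_l=|R|$. Landau's bound $|J_l(y)|\le y^{-1/3}$, valid for all integers $l$ and all $y>0$ \cite{Landau}, gives $\delta=O(t^{-2/3})$.

A displacement of $R$ by the amplitudes $\zeta\in\mathbb C^R$ has expectation $\prod_l(1-y_l)e^{-y_l/2}$, where $y_l=|\sum_{j\in R}V^*_{jl}\zeta_j|^2$. Since $\sum_ly_l=|\zeta|^2$, Eq.~\eqref{purity} becomes
\begin{equation}\label{mott_purity}
\tr\rho_R^2=3^{-|R|}\,\E\prod_l(1-y_l)^2e^{2y_l},
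\end{equation}
with $\zeta$ drawn from the density proportional to $e^{-3|\zeta|^2}$.

The inequality $|1-y|\le e^{y/3}$ for $y\ge0$ bounds the product by $e^{8|\zeta|^2/3}$. The region $|\zeta|^2>\delta^{-1/2}$ therefore contributes less than any power of $\delta$. Elsewhere $y_l\le\delta|\zeta|^2\le\delta^{1/2}$. Expanding the logarithm of the product, which is non-positive there, shows that the product equals
\begin{equation}
1-\sum_ly_l^2+O\big(\delta^2|\zeta|^6+\delta^2|\zeta|^8\big).
\end{equation}
Each $y_l$ is exponentially distributed with mean $P^R_l/3$, and $\sum_l(P^R_l)^2\le|R|\delta$. Consequently
\begin{align}
S_2(\rho_R)&=|R|\ln3+\tfrac29\sum_l(P_l^R)^2+O(t^{-4/3}),\\
\I_2(A\!:\!B)&=-\tfrac49\sum_lP_l^AP_l^B+O(t^{-4/3}).\label{overlap}
\end{align}

It remains to evaluate the sum for two sites at distance $d$. Neumann's addition formula reads $\sum_lJ_l(2t)^2e^{\ii l\varphi}=J_0(4t\sin\frac\varphi2)$, so Parseval's identity gives
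\begin{multline}
\sum_lJ_l(2t)^2J_{l+d}(2t)^2\\
=\frac1\pi\int_0^\pi J_0\big(4t\sin\tfrac\varphi2\big)^2\cos(\varphi d)\,d\varphi .
\end{multline}
For large $y$ we have $J_0(y)^2=(1+\sin2y)/(\pi y)+O(y^{-2})$, and in particular $yJ_0(y)^2$ is bounded. Replacing $\cos(\varphi d)$ by $\cos(\varphi/2)$ thus costs $O(1/t)$. The right-hand side then becomes
\begin{equation}
\frac{1}{2\pi t}\int_0^{4t}J_0(y)^2dy=\frac{\ln t}{2\pi^2t}+O\!\left(\frac1t\right).
\end{equation}
Summing over the $|A||B|$ pairs of sites in Eq.~\eqref{overlap} proves Theorem~\ref{thm:quench}.

\section{\label{sec:SSA}Strong subadditivity}

Since SSA implies SA, Theorems~\ref{thm:bosons} and \ref{thm:fermions} also limit the classes on which SSA can hold. They leave one possibility open, namely a bosonic class that is closed under Gaussian channels but not under heralding. We now show that such a class exists for $\alpha=2$.

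Let $\mathcal L$ be the set of states obtained by displacing a Gaussian state of finitely many bosonic modes by a random vector with an infinitely divisible distribution. By the L\'evy-Khintchine formula \cite{Sato}, these are the states with
\begin{multline}\label{LK}
\ln\chi(\xi)=\ii d\cdot\xi-\tfrac14\xi\trans\Gamma\xi\\
+\int\big(e^{\ii\xi\cdot y}-1-\ii\,\xi\cdot y\,1_{|y|<1}\big)\,\nu(dy).
\end{multline}
Here $\Gamma$ is the CM of a Gaussian state, and $\nu$ is a positive measure on $\mathbb R^{2N}\setminus\{0\}$ with $\int\min(1,|y|^2)\,\nu(dy)<\infty$. The representation is unique, so the state is non-Gaussian whenever $\nu\ne0$. A simple example is a squeezed state that has received a Poisson number of independent, identically distributed kicks.

The set $\mathcal L$ is closed under tensor products, Gaussian unitaries and partial traces, and hence under Gaussian channels. It is also preserved by every quasi-free quantum dynamical semigroup, since each map of such a semigroup is a Gaussian channel followed by an infinitely divisible displacement \cite{BW}.

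\begin{theorem}\label{thm:levy}
For states in $\mathcal L$, the R\'enyi-2 entropy has the following properties.

(a) It satisfies SSA, Eq.~\eqref{SSA}.

(b) The RMI $\I_2(A\!:\!C)$ is non-negative, and vanishes only if $\rho_{AC}=\rho_A\otimes\rho_C$.

(c) It is weakly monotone: $S_2(\rho_{AB})+S_2(\rho_{BC})\ge S_2(\rho_A)+S_2(\rho_C)$.
\end{theorem}

The case $\nu=0$ of (a) is the theorem of Ref.~\cite{AGS}. For the proof, write $e_y(\xi)=1-\cos(y\cdot\xi)$ and
\begin{equation}\label{phi}
\phi(\xi)=|\chi(\xi)|^2=\exp\Big[-\tfrac12\xi\trans\Gamma\xi-2\!\int\! e_y(\xi)\,\nu(dy)\Big].
\end{equation}
This is the characteristic function of a classical random vector $G+W$, where $G$ is centered normal with covariance $\Gamma$ and $W$ is symmetric and independent of $G$. Let $f$ be its density and $f_R$ the marginal density on a set $R$ of $N_R$ modes. These functions are continuous. Fourier inversion and Eq.~\eqref{purity} give
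\begin{equation}\label{f0}
\tr\rho_R^2=(2\pi)^{N_R}f_R(0).
\end{equation}

The central step is the inequality
\begin{equation}\label{D}
D(a,b)\equiv f(0)\big[f(a+b)+f(a-b)\big]-2f(a)f(b)\ge0
\end{equation}
for all $a,b\in\mathbb R^{2N}$. Inequalities of this type are known for rotators \cite{Ginibre}, for sine-Gordon measures \cite{FP} and for Gaussians on lattices \cite{RS}. We give a proof that covers infinite measures $\nu$ as well. By Fourier inversion, $D(a,b)$ is a positive constant times
\begin{multline}
\iint\phi(\xi)\phi(\xi')\,(\cos a\!\cdot\!\xi-\cos a\!\cdot\!\xi')\\
\times(\cos b\!\cdot\!\xi-\cos b\!\cdot\!\xi')\,d\xi\,d\xi'.
\end{multline}
Substitute $\xi=u+v$ and $\xi'=u-v$. The two brackets multiply to $4T(u)T(v)$, with $T(u)=\sin(a\cdot u)\sin(b\cdot u)$. The identity
\begin{equation}
e_y(u+v)+e_y(u-v)=2\big[e_y(u)+e_y(v)-e_y(u)e_y(v)\big]
\end{equation}
shows that
\begin{equation}
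\phi(u+v)\phi(u-v)=\phi(u)^2\phi(v)^2\,e^{4\int e_y(u)e_y(v)\nu(dy)}.
\end{equation}
Expanding the exponential, we find that $D(a,b)$ is a positive constant times
\begin{equation}\label{squares}
\sum_{j=0}^\infty\frac{4^j}{j!}\int\bigg[\int\phi^2\,e_{y_1}\!\cdots e_{y_j}\,T\,du\bigg]^2\nu(dy_1)\cdots\nu(dy_j).
\end{equation}
The rearrangement is allowed because replacing $T$ by $1$ gives a series of non-negative terms with the finite sum $\iint\phi(u+v)\phi(u-v)\,du\,dv$. Every term of Eq.~\eqref{squares} is non-negative, which proves Eq.~\eqref{D}.

Now integrate Eq.~\eqref{D} over all $a$ supported on $A$ and all $b$ supported on $C$. Each of $f(a\pm b)$ integrates to $f_B(0)$, while $f(a)$ integrates to $f_{BC}(0)$ and $f(b)$ to $f_{AB}(0)$. Hence
\begin{equation}
f_{ABC}(0)f_B(0)\ge f_{AB}(0)f_{BC}(0).
\end{equation}
By Eq.~\eqref{f0} this is statement (a).

Taking $B$ empty gives $\I_2(A\!:\!C)\ge0$. If equality holds, continuity forces $D(a,b)=0$ for all $a$ and $b$ as above, so every term of Eq.~\eqref{squares} vanishes. For an even, continuous, integrable function $h$, we have $2\int hT\,du=\hat h(a-b)-\hat h(a+b)$, where $\hat h$ is the Fourier transform. This vanishes for all such $a,b$ only if $h$ is invariant under the reflection $u_C\to-u_C$.

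The term $j=0$ therefore shows that $\phi$ is invariant. In the term $j=1$ the bracket is continuous in $y$, so it vanishes on the whole support of $\nu$. Since $\phi>0$, the function $e_y$ is invariant for every $y$ in that support, which means that $y_A=0$ or $y_C=0$. The integral in Eq.~\eqref{LK} thus splits into a function of $\xi_A$ plus a function of $\xi_C$. The invariance of $\phi$ then makes $\Gamma$ block diagonal. So $\chi$ factorizes, and (b) follows.

For (c), we evaluate Eq.~\eqref{f0} as
\begin{equation}
S_2(\rho_R)=\tfrac12\ln\det\Gamma_R-\ln\E\,e^{-\frac12W_R\trans\Gamma_R^{-1}W_R}.
\end{equation}
The first term is the entropy of a Gaussian state. It is weakly monotone by (a), applied to a Gaussian purification. The second term does not decrease when $R$ is enlarged, because $W_R\trans\Gamma_R^{-1}W_R$ is the maximum of $2\xi\cdot W-\xi\trans\Gamma\xi$ over the vectors $\xi$ supported on $R$. This completes the proof of Theorem~\ref{thm:levy}.

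Consider now any non-Gaussian state in $\mathcal L$. No Gaussian channel can produce a negative $\I_2$ from it, even when acting on many copies. Yet Theorem~\ref{thm:bosons} produces one from a single copy with a single measurement. The heralding in that theorem is therefore necessary in general.

\section{\label{sec:final}Final remarks}

We have shown that the subadditivity results of Ref.~\cite{CLE} hold on the largest class that closure under heralded Gaussian operations allows. Once such a class contains one non-Gaussian state of finitely many modes, the only finite combinations of R\'enyi entropies of positive index that can be subadditive on it are multiples of $S_1$. For even fermionic states, closure under Gaussian channels already forces this. For bosons it does not, since the R\'enyi-2 entropy remains strongly subadditive on $\mathcal L$.

The fermionic statement has a consequence for catalysis. For families of finite-rank catalysts closed under reduction and grouping, a positive combination of R\'enyi entropies is a second law only if it is subadditive on the family \cite{OBC}. Adjoining one non-Gaussian even state and its images under Gaussian channels to the fermionic Gaussian family therefore removes every nontrivial law of the form \eqref{F} with positive weights, including $S_1+S_\infty$.

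Some questions remain. For $\alpha\ne1,2$ we do not know whether SA holds on some non-Gaussian bosonic class closed under Gaussian channels. We have no bosonic analog of the bound \eqref{linear}, and we have not optimized the dependence of its constant on $N$. Finally, our theorems do not restrict classes that fail to be closed under Gaussian operations, such as the matrix product states suggested in Ref.~\cite{CLE}.

\appendix

\section{\label{app:ind}Zeros of the functions $c^\pm_{F,k}$}

The functions \eqref{c} are real analytic on $(0,1)$. It therefore suffices to show that, for fixed $k$ and a fixed sign, those with $\alpha\in(0,\infty]\setminus\{1\}$ are linearly independent. Suppose that a finite combination with nonzero coefficients vanishes identically.

As $x\to0$, the function $c^\pm_{\alpha,k}$ behaves as a nonzero multiple of $x^{k\alpha}$ if $\alpha<1$, and of $x^k$ if $\alpha>1$. The smallest index below one would dominate all other terms, so no such index occurs.

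Next put $x=e^{-\beta}$. All terms are meromorphic in $\beta$, so the relation extends to the complex plane. If a finite index occurs, let $\alpha>1$ be the largest one. Take $\beta=2\pi\ii/\alpha$ for bosons and $\beta=\pi\ii/\alpha$ for fermions. At this point $e^{-\alpha\beta}=\pm1$ and $e^{-\beta}\ne e^{-\alpha\beta}$, so $c^\pm_{\alpha,k}$ has a pole. The denominators belonging to smaller indices do not vanish there, and $c^\pm_{\infty,k}$ is entire. The pole cannot cancel.

Only the index $\infty$ is left, and $x^k$ is not identically zero. This is a contradiction.

\section{\label{app:exp}Entropy of the states $\omega_\epsilon$}

Here we prove Eq.~\eqref{expansion}. Put $\theta=\max(0,1-\alpha/2)$ and assume that
\begin{equation}\label{hot}
n\,(x^{-2\theta}-1)<2 .
\end{equation}
The left-hand side tends to $2\theta<2$ as $x\to1$, so this holds for all $x$ close enough to $1$. Constants denoted by $C$ may depend on $\alpha$, $x$, the distribution of $U$ and the number $r$ below, but not on $\epsilon$.

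Let $\E_0$ denote the average over $z=\sqrt{n/2}\,(g+\ii g')$ with $g,g'$ independent and standard normal. Equation~\eqref{omega} can be rewritten as
\begin{equation}\label{Delta}
\Delta\equiv\omega_\epsilon-\tau=\E_0\,h_\epsilon(g)\,|z\rangle\langle z|,
\end{equation}
where, averaging over $U$ only,
\begin{equation}
1+h_\epsilon(g)=\E\,\frac{1}{\sqrt{1-\epsilon^2}}\exp\frac{2\epsilon Ug-\epsilon^2(U^2+g^2)}{2(1-\epsilon^2)}.
\end{equation}
For complex $|\epsilon|\le r\le1/2$, the expression under the average has modulus at most $2e^{r(U^2+g^2)}$. For every sufficiently small $r$, the function $h_\epsilon(g)$ is therefore analytic in $|\epsilon|<r$ and bounded by $Ce^{rg^2}$.

By Mehler's formula, its Taylor coefficients are $\E[H_j(U)]H_j(g)/j!$ for $j\ge1$, where the $H_j$ are the monic Hermite polynomials of the standard normal distribution. We have $\E H_1(U)=\E H_2(U)=0$ and $\E H_4(U)=\kappa$. Cauchy's estimates give, uniformly in $g$ and in $|\epsilon|\le r/2$,
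\begin{equation}\label{h}
h_\epsilon=\frac{\epsilon^3\,\E U^3}{6}H_3+\frac{\epsilon^4\kappa}{24}H_4+O\big(\epsilon^5e^{rg^2}\big).
\end{equation}
In particular $|h_\epsilon(g)|\le C|\epsilon|^3e^{rg^2}$. We fix $r$ small enough for the Gaussian integrals below to converge.

Consider first a finite $\alpha\ne1$. The expectation $\langle z|\tau^{\alpha-1}|z\rangle$ is proportional to $\exp[-(1-x^{\alpha-1})|z|^2]$. Reweighting $\E_0$ by this factor leaves $g$ centered and normal, with variance
\begin{equation}
\frac{1-x}{1-x^\alpha}=1-\lambda,\qquad\lambda=\frac{x-x^\alpha}{1-x^\alpha}.
\end{equation}
Under the new weight $H_3$ has mean zero, and $H_4=g^4-6g^2+3$ has mean $3\lambda^2$. Equations~\eqref{Delta} and \eqref{h} thus give
\begin{equation}\label{first}
\frac{\tr\Delta\,\tau^{\alpha-1}}{\tr\tau^\alpha}=\frac{\kappa\lambda^2}{8}\epsilon^4+O(\epsilon^5).
\end{equation}

To control the nonlinear terms, note that
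\begin{equation}
\big\|\tau^{-\theta}|z\rangle\big\|=(1-x)^{-\theta}e^{n(x^{-2\theta}-1)(g^2+g'^2)/4}.
\end{equation}
By Eq.~\eqref{hot} and the triangle inequality, the Hilbert-Schmidt norm obeys
\begin{equation}\label{HS}
\|\tau^{-\theta}\Delta\|_2\le\E_0\,|h_\epsilon(g)|\,\big\|\tau^{-\theta}|z\rangle\big\|=O(\epsilon^3).
\end{equation}
For $0\le u\le1$ and $0<v\le1$ we also have
\begin{equation}\label{scalar}
|u^\alpha-v^\alpha-\alpha v^{\alpha-1}(u-v)|\le Cv^{-2\theta}(u-v)^2 .
\end{equation}
For $\alpha\ge2$ this is Taylor's theorem. For $\alpha<2$ it follows by setting $w=u/v$, since $|w^\alpha-1-\alpha(w-1)|/(w-1)^2$ is bounded on $w\ge0$.

We now argue as in the usual proof of Klein's inequality. Apply Eq.~\eqref{scalar} to the eigenvalues $u_i$ of $\omega_\epsilon$ and $v_j$ of $\tau$. Multiply by the squared overlap of the corresponding eigenvectors, and sum over $i$ and $j$. The right-hand side sums to $C\|\tau^{-\theta}\Delta\|_2^2$. Since $\tr\tau^\alpha$ and $\tr\omega_\epsilon\tau^{\alpha-1}$ are finite, so is $\tr\omega_\epsilon^\alpha$, and
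\begin{equation}
\tr\omega_\epsilon^\alpha=\tr\tau^\alpha+\alpha\tr\Delta\,\tau^{\alpha-1}+O(\epsilon^6).
\end{equation}
Inserting Eq.~\eqref{first} and taking the logarithm gives Eq.~\eqref{expansion}.

For $\alpha=1$ we replace Eq.~\eqref{scalar} by
\begin{equation}
0\le u\ln(u/v)-u+v\le(u-v)^2/v .
\end{equation}
The states $\omega_\epsilon$ and $\tau$ have the same mean occupation, so $\tr\Delta\ln\tau=0$. The same summation then gives $S_1(\omega_\epsilon)=S_1(\tau)+O(\epsilon^6)$.

For $\alpha=\infty$, the largest eigenvalue of $\tau$ is simple and isolated, and $\|\Delta\|=O(\epsilon^3)$ by Eq.~\eqref{HS}. The largest eigenvalue of $\omega_\epsilon$ is therefore $\langle0|\omega_\epsilon|0\rangle+O(\epsilon^6)$. The ratio $\langle0|\Delta|0\rangle/\langle0|\tau|0\rangle$ is computed as in Eq.~\eqref{first}, with the weight $e^{-|z|^2}$ and hence with $\lambda=x$. This gives Eq.~\eqref{expansion} in the last remaining case.

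\end{document}
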